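# A LOGARITHMIC ACCURACY CRITERION FOR A CONTRACTION PROXIMAL POINT ALGORITHM WITH MEMORY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a zero of an $m$-accretive operator when its resolvent is evaluated with relative errors $\eta_n$ and the error vectors are unknown. A contraction proximal point algorithm with memory is introduced, with regular anchor weights such as $\alpha_n=(n+1)^{-\theta}$, $0<\theta<1$. If a zero exists and $\eta_n\log(1/\alpha_n)\to0$, its residual is $O(\alpha_n\log(1/\alpha_n))$ in every Banach space, and it converges strongly in uniformly smooth spaces. The logarithm cannot be removed. For nonincreasing tolerances in $(0,1/2]$, consider methods that work in the span of their starting point and evaluations, with bounded resolvent indices. Such a method can guarantee a polynomial residual rate in all Banach spaces if and only if $\eta_n=O(1/\log n)$.

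2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H06, 47H09, 65J15.

*Key words and phrases.* Accretive operator, proximal point algorithm, nonexpansive mapping, accuracy criterion, strong convergence, lower bound.

## 1. Introduction

Rockafellar [16] (1976) showed that the proximal point algorithm (PPA) survives errors in the evaluation of the resolvent. Let $A$ be a maximal monotone operator with a zero in a Hilbert space, and let $J^A_\beta=(I+\beta A)^{-1}$. An evaluation at $y_n$ with relative tolerance $\eta_n$ returns a point

$$x_n=J^A_\beta(y_n+e_n),\qquad \|e_n\|\le\eta_n\|x_n-y_n\|. \tag{1.1}$$

The PPA is the choice $y_n=x_{n-1}$, and Rockafellar's relative criterion is $\sum\eta_n<\infty$. Han and He [10] (2001) relaxed it to

$$\sum_{n=0}^\infty\eta_n^2<\infty. \tag{I}$$

A constant tolerance is not enough for this algorithm [5, 20]. The hybrid method of Solodov and Svaiter [20] does accept one, but its correction step uses the vector $y_n+e_n-x_n\in\beta Ax_n$, so $e_n$ has to be known. We are concerned with methods that see only $x_n$.

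The PPA need not converge in norm [8]. A standard remedy, going back to Halpern [9], is to mix a fixed anchor $u$ into each step with a weight $\alpha_n\to0$. This gives the contraction proximal point algorithm (see [24]). Tian and Wang [21] proved its strong convergence under (I). Wang and Xu [23] treated two alternating operators, both under (I) and under the criterion

$$\lim_{n\to\infty}\frac{\eta_n^2}{\alpha_n}=0. \tag{II}$$

The square in (I) and (II) comes from a Hilbert space inequality. A square root threshold also appears in the work of Vasin et al. [22] on the extragradient method, whose admissible relative error is of order $\kappa^{-1/2}$ at condition number $\kappa$.

In general Banach spaces, the results known to us concern absolute errors. Bravo, Cominetti and Pavez-Signé [2] obtained rates for inexact Krasnosel'skii–Mann iterations. The closest result is due to Lee [11], whose dual Halpern iteration has residual

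$$O\Big(\frac1N+\sum_{i<N}\frac{\|e_i\|}{N-i}\Big)$$

at a prescribed final step $N$. Errors of size $\delta$ thus permit a residual of order $\delta\log(1/\delta)$. Under (1.1), however, each error is governed by the residual at its own step, so a bound at the last step alone does not suffice.

We ask how small the relative errors really have to be, if the algorithm may be redesigned and no geometry of the space may be used. The answer is logarithmic. Let $A$ be an $m$-accretive operator with a zero in a Banach space, fix $\beta>0$, and combine (1.1) with

$$y_n=\alpha_nu+\sum_{l=1}^n(\alpha_{l-1}-\alpha_l)x_{n-l},\qquad n\ge0. \tag{1.2}$$

The weights must satisfy the regularity condition (A) of Section 2, which holds for $\alpha_n=(n+1)^{-\theta}$, $0<\theta<1$. Under the criterion

$$\lim_{n\to\infty}\eta_n\log\frac1{\alpha_n}=0, \tag{III}$$

we prove that $\operatorname{dist}(0,Ax_n)=O(\alpha_n\log(1/\alpha_n))$ in every Banach space (Theorem 3.2). If the space is uniformly smooth, then $(x_n)$ converges strongly to a zero of $A$ (Theorem 3.3). For $\alpha_n=(n+1)^{-\theta}$, criterion (II) requires $\eta_n=o(n^{-\theta/2})$, whereas (III) requires only $\eta_n=o(1/\log n)$. The price is that all previous iterates are kept.

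In the opposite direction, we construct one operator on $\ell_\infty$ with a zero in the unit ball that defeats a large class of methods (Theorem 4.2). The class consists of all methods that start at $0$, work in the span of their evaluations, and use resolvent indices at most $1$. For any nonincreasing tolerances in $(0,1/2]$, admissible errors keep the residual at or above

$$\tfrac16\exp\big(-3/(2\eta_n)\big).$$

For these methods and tolerances, a polynomial rate can therefore be guaranteed in all Banach spaces exactly when $\eta_n=O(1/\log n)$ (Corollary 4.3).

Several ingredients come from earlier work. Scheme (1.2) is a mean value iteration in the sense of Mann [13], and a discrete form of the Volterra and time-fractional equations studied in [7, 12]. Estimating the distance between two iterates by matching their weights is the transport technique of [1, 3]. The lower bound combines a classical minimal displacement example [6, Chapter 20] with McShane's extension formula [14].

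## 2. Preliminaries

Throughout, $X$ is a real Banach space and $\log$ is the natural logarithm. A mapping $T:X\to X$ is nonexpansive if it is $1$-Lipschitz, and $Fix(T)$ is its set of fixed points. An operator $A$ is accretive if

$$\|x-y\|\le\|x-y+t(v-w)\|,\qquad t>0,\ v\in Ax,\ w\in Ay.$$

It is $m$-accretive if, in addition, $I+\beta A$ is onto for every $\beta>0$. In that case $J^A_\beta$ is nonexpansive and $Fix(J^A_\beta)=A^{-1}(0)$. In a Hilbert space, the $m$-accretive operators are the maximal monotone ones. If $F:X\to X$ is nonexpansive, then $I-F$ is $m$-accretive.

If $X$ is uniformly smooth, its normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

We shall use three known results.

**Lemma 2.1** ([15]). *Let $X$ be uniformly smooth, let $T:X\to X$ be nonexpansive with a fixed point, and let $u\in X$. The solution of $z_t=tu+(1-t)Tz_t$ converges strongly, as $t\to0^+$, to a point $Qu\in Fix(T)$. In a Hilbert space, $Qu$ is the fixed point nearest to $u$.*

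**Lemma 2.2** ([18, 19]). *Every nonexpansive self-mapping of the closed unit ball of $\ell_\infty$ has a fixed point.*

**Lemma 2.3** ([4]). *Let $w_l>0$ for $l\ge1$, with $\sum w_l=1$ and $\sum lw_l=\infty$. If $\rho_0=1$ and $\rho_n=\sum_{l=1}^nw_l\rho_{n-l}$, then $\rho_n\to0$.*

Fix $\theta\in(0,1)$. The anchor weights $\alpha_n>0$ will satisfy the following condition.

**(A)** *$\alpha_0=1$, $\alpha_n\to0$, the sequence $(1/\alpha_n)$ is concave, and the sequence $((n+1)^\theta\alpha_n)$ is nondecreasing.*

We write

$$\phi_n=\frac1{\alpha_n},\qquad w_l=\alpha_{l-1}-\alpha_l,\qquad L_n=1+\log\phi_n,\qquad K=\frac{32}{(1-\theta)^2}.$$

The next two lemmas contain what we need about these weights.

**Lemma 2.4.** *Assume* (A). *Then:*

(i) *$(w_l)$ is positive and nonincreasing, and $\sum_{l>n}w_l=\alpha_n$;*

(ii) *$\phi_n/\phi_k\le\big((n+1)/(k+1)\big)^\theta$ for $k\le n$, and $\phi_{(i+1)h}-\phi_{ih}\le\theta\phi_h$ for $i,h\ge1$;*

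(iii) *$\sum_{l=1}^hlw_l+h\alpha_h\le2h\alpha_h/(1-\theta)$ for $h\ge1$;*

(iv) *$\sum_{l=1}^nw_l\phi_l\le2\log\phi_n$.*

*Proof.* A concave sequence tending to infinity is strictly increasing, so $w_l>0$. Moreover,

$$\alpha_{l-1}+\alpha_{l+1}\ge\frac4{\phi_{l-1}+\phi_{l+1}}\ge2\alpha_l,$$

so $w_l\ge w_{l+1}$. This proves (i). The first part of (ii) restates the last condition in (A). Together with concavity, it gives

$$\phi_{(i+1)h}-\phi_{ih}\le\phi_{2h}-\phi_h\le(2^\theta-1)\phi_h\le\theta\phi_h.$$

The left side of (iii) equals

$$\sum_{l=0}^{h-1}\alpha_l\le\alpha_h(h+1)^\theta\sum_{l=1}^hl^{-\theta}\le\frac{2h\alpha_h}{1-\theta}.$$

Finally, $w_l\phi_l=\phi_l/\phi_{l-1}-1$ and $1\le\phi_l/\phi_{l-1}\le2$. Since $t-1\le2\log t$ on $[1,2]$, summation gives (iv). □

**Lemma 2.5.** *Assume* (A). *Let $s_n\ge0$ and $g_n\in\mathbb R$ satisfy*

$$s_n\le\sum_{l=1}^nw_ls_{n-l}+\alpha_ng_n,\qquad n\ge0.$$

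*If $\limsup g_n\le0$, then $s_n\to0$.*

*Proof.* Since $\alpha_n\ge(n+1)^{-\theta}$, we have $\sum lw_l=\sum\alpha_n=\infty$. Hence the nonnegative sequence $(\rho_n)$ of Lemma 2.3 tends to zero. By induction,

$$s_n\le\sum_{k=0}^n\rho_{n-k}\alpha_kg_k.$$

The choice $s_n=g_n=1$ satisfies the recursion with equality, so $\sum_{k=0}^n\rho_{n-k}\alpha_k=1$. Thus $s_n$ is bounded by a weighted mean of $g_0,\dots,g_n$ in which the weight of each fixed index tends to zero. It follows that $\limsup s_n\le0$. □

## 3. Algorithm and strong convergence

We work with an arbitrary nonexpansive mapping $T:X\to X$ having a fixed point. Given $u\in X$, the algorithm is

$$y_n=\alpha_nu+\sum_{l=1}^nw_lx_{n-l}, \tag{3.1}$$

$$\|x_n-Ty_n\|\le\eta_n\|x_n-y_n\|, \tag{3.2}$$

where $x_n$ is any point satisfying (3.2). Note that $y_0=u$ and that

$$\|x_n-Tx_n\|\le(1+\eta_n)\|x_n-y_n\|.$$

If $T=J^A_\beta$, then (1.1) implies (3.2), and also

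$$\beta\operatorname{dist}(0,Ax_n)\le\|y_n+e_n-x_n\|\le(1+\eta_n)\|x_n-y_n\|. \tag{3.3}$$

Our bounds on $\|x_n-y_n\|$ therefore control both residuals.

The main estimate concerns absolute errors and holds at every step.

**Lemma 3.1.** *Assume* (A) *and let $z\in Fix(T)$. Let $x_0,\dots,x_N\in X$ and $y_0,\dots,y_N$ be related by* (3.1). *Suppose that $\|x_n-Ty_n\|\le\gamma\alpha_n$ for $n\le N$, and put $R=\|u-z\|+\gamma$. Then*

$$\|x_n-z\|\le R,\qquad\|x_n-y_n\|\le KR\,\alpha_nL_n,\qquad 0\le n\le N.$$

*Proof.* The first bound follows by induction from

$$\|x_n-z\|\le\|y_n-z\|+\gamma\alpha_n\le\alpha_n\|u-z\|+(1-\alpha_n)R+\gamma\alpha_n=R.$$

Set $x_k=u$ for $k<0$, so that $y_n=\sum_{l\ge1}w_lx_{n-l}$. Any two of the points $x_k$, $k\le N$, are at distance at most $2R$. Put $\sigma=1-\theta$ and $C=16R/\sigma^2$. We prove by induction on $n\le N$ that

$$\|x_n-x_{n-h}\|\le C\,\frac{\phi_h}{\phi_n}\qquad\text{for all }h\ge1. \tag{3.4}$$

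Case 1: $h\ge\sigma^2(n+1)/8$. This includes every $h$ when $n=0$. By Lemma 2.4(ii),

$$\frac{\phi_h}{\phi_n}\ge\min\Big\{1,\frac{h+1}{n+1}\Big\}\ge\frac{\sigma^2}8.$$

The right side of (3.4) is then at least $2R$, and (3.4) holds.

Case 2: $h<\sigma^2(n+1)/8$. Then $h\le n$, and Lemma 2.4(ii) gives

$$\frac{\phi_n}{\phi_{n-l}}\le1+\frac{l}{n+1-l}\le1+\frac{8l}{7(n+1)},\qquad1\le l\le h. \tag{3.5}$$

We match the weights of $y_n$ and $y_{n-h}$ within each residue class modulo $h$:

$$y_n-y_{n-h}=\sum_{l=1}^h\sum_{i\ge1}\big(w_{l+(i-1)h}-w_{l+ih}\big)\big(x_{n-l}-x_{n-l-ih}\big). \tag{3.6}$$

To check (3.6), let $1\le l\le h$ and $i\ge1$. On both sides, $x_{n-l}$ has coefficient $w_l$ and $x_{n-l-ih}$ has coefficient $w_{l+ih}-w_{l+(i-1)h}$.

The differences of weights in (3.6) are nonnegative, and $0\le n-l<n$. The induction hypothesis therefore yields

$$\|y_n-y_{n-h}\|\le C\sum_{l=1}^h\frac{S_l}{\phi_{n-l}},\qquad S_l:=\sum_{i\ge1}\big(w_{l+(i-1)h}-w_{l+ih}\big)\phi_{ih}.$$

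Summation by parts and Lemma 2.4(ii) give

$$S_l\le w_l\phi_h+\sum_{i\ge1}w_{l+ih}\big(\phi_{(i+1)h}-\phi_{ih}\big)\le\phi_h\Big(w_l+\theta\sum_{i\ge1}w_{l+ih}\Big).$$

Since $\sum_{l=1}^h\sum_{i\ge1}w_{l+ih}=\alpha_h$, we obtain

$$\sum_{l=1}^hS_l\le\phi_h(1-\alpha_h+\theta\alpha_h)=\phi_h-\sigma.$$

By Lemma 2.4(iii), we also have

$$\sum_{l=1}^hlS_l\le\phi_h\Big(\sum_{l=1}^hlw_l+h\alpha_h\Big)\le\frac{2h}\sigma.$$

Combining these estimates with (3.5), we find

$$\|y_n-y_{n-h}\|\le\frac C{\phi_n}\Big(\phi_h-\sigma+\frac{16h}{7\sigma(n+1)}\Big)\le\frac C{\phi_n}\Big(\phi_h-\frac{5\sigma}7\Big).$$

The gain $5\sigma/7$ pays for the two errors. Indeed, (3.5) gives $\alpha_{n-h}\le2\alpha_n$, so

$$\|x_n-x_{n-h}\|\le\|y_n-y_{n-h}\|+3\gamma\alpha_n\le C\frac{\phi_h}{\phi_n}+\Big(3\gamma-\frac{5\sigma C}7\Big)\alpha_n.$$

The last term is nonpositive because $\sigma C\ge16\gamma$. This proves (3.4).

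Finally, (3.4) and Lemma 2.4(iv) give

$$\begin{aligned}\|x_n-y_n\|&\le\sum_{l=1}^nw_l\|x_n-x_{n-l}\|+\alpha_n\|x_n-u\|\\&\le C\alpha_n(2\log\phi_n+1)\le KR\,\alpha_nL_n.\qquad\square\end{aligned}$$

**Theorem 3.2.** *Let $X$ be any Banach space, and let $T:X\to X$ be nonexpansive with a fixed point. Assume* (A), *let $(x_n)$ be generated by* (3.1)–(3.2), *and put $D=\operatorname{dist}(u,Fix(T))$. Consider the condition*

$$\eta_nL_n\le\frac1{2K}=\frac{(1-\theta)^2}{64}. \tag{3.7}$$

(i) *If* (3.7) *holds for $0\le n\le N$, then for these $n$,*

$$\|x_n-u\|\le3D,\qquad\|x_n-Tx_n\|\le2\|x_n-y_n\|\le4KD\,\alpha_nL_n.$$

(ii) *If* (3.7) *holds for all large $n$, then $(x_n)$ is bounded, and both $\|x_n-y_n\|$ and $\|x_n-Tx_n\|$ are $O(\alpha_nL_n)$.*

*Proof.* Put $\gamma_{-1}=0$ and $\gamma_n=\max_{k\le n}\|x_k-Ty_k\|/\alpha_k$. Applying Lemma 3.1 and taking the infimum over $z\in Fix(T)$, we get

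$$\|x_n-u\|\le2D+\gamma_n,\qquad\|x_n-y_n\|\le K(D+\gamma_n)\alpha_nL_n. \tag{3.8}$$

If (3.7) holds at the index $n$, then (3.2) and (3.8) imply

$$\frac{\|x_n-Ty_n\|}{\alpha_n}\le\frac{D+\gamma_n}2.$$

Hence $\gam_n\le\max\{\gamma_{n-1},(D+\gamma_n)/2\}$, and so $\gamma_n\le\max\{\gamma_{n-1},D\}$. In case (i) this gives $\gamma_n\le D$, and in case (ii) it shows that $(\gamma_n)$ is bounded. Both assertions now follow from (3.8). □

**Theorem 3.3.** *Let $T:X\to X$ be nonexpansive with a fixed point, and let $(x_n)$ be generated by* (3.1)–(3.2). *Suppose that*

(i) *$X$ is uniformly smooth;*

(ii) *$(\alpha_n)$ satisfies* (A);

(iii) *$\eta_n\log(1/\alpha_n)\to0$.*

*Then $(x_n)$ converges strongly to $Qu$.*

*Proof.* We have $\eta_nL_n\to0$. By Theorem 3.2(ii) and (3.2), the sequences $(x_n)$ and $(y_n)$ are bounded, and

$$\|x_n-Ty_n\|=o(\alpha_n),\qquad\|y_n-Ty_n\|\to0. \tag{3.9}$$

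Let $q=Qu$. We first use the standard argument of [17, 24]. With $z_t$ as in Lemma 2.1, apply $j(z_t-y_n)$ to the identity

$$z_t-y_n=t(u-z_t)+t(z_t-y_n)+(1-t)(Tz_t-y_n).$$

Since $\|Tz_t-y_n\|\le\|z_t-y_n\|+\|Ty_n-y_n\|$, this gives

$$t\langle u-z_t,j(y_n-z_t)\rangle\le\|y_n-Ty_n\|\,\|y_n-z_t\|.$$

Divide by $t$, let $n\to\infty$, and then let $t\to0$. As $j$ is uniformly continuous on bounded sets,

$$\limsup_{n\to\infty}\langle u-q,j(y_n-q)\rangle\le0. \tag{3.10}$$

By (3.9), (2.1) and the convexity of the squared norm,

$$\begin{aligned}\|x_n-q\|^2&\le\|y_n-q\|^2+o(\alpha_n)\\&\le\sum_{l=1}^nw_l\|x_{n-l}-q\|^2+\alpha_n\big(2\langle u-q,j(y_n-q)\rangle+o(1)\big).\end{aligned}$$

Lemma 2.5 and (3.10) show that $x_n\to q$. □

**Remark 3.4.** Every sequence $\eta_n\to0$ satisfies (III) for suitable weights. Choose $0=t_0<1=t_1<t_2<\cdots$ with nondecreasing gaps, such that $\eta_n\le1/k$ whenever $k\ge2$ and $n+1\ge t_k$. Let $\chi$ be the concave piecewise linear function with $\chi(t_k)=k$. Then $\alpha_n=\chi(n+1)^{-\theta}$ satisfies (A). For $k\ge2$ and $t_k\le n+1<t_{k+1}$, we have $\eta_nL_n\le(1+\log(k+1))/k$.

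We next return to the problem of two operators.

**Corollary 3.5.** *Let $X$ be uniformly smooth and strictly convex. Let $A$ and $B$ be $m$-accretive, with $S=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, and let $\beta,\mu>0$. Define $y_n$ by* (3.1) *and*

$$x_n=J^B_\mu\big(J^A_\beta(y_n+e_n)+e_n'\big),\qquad\|e_n\|+\|e_n'\|\le\eta_n\|x_n-y_n\|.$$

*If* (A) *and* (III) *hold, then $(x_n)$ converges strongly to a point of $S$. In a Hilbert space, this is the point of $S$ nearest to $u$.*

*Proof.* The mapping $T=J^B_\mu J^A_\beta$ is nonexpansive and (3.2) holds. By Theorem 3.3, it suffices to check that $Fix(T)=S$, and only $Fix(T)\subset S$ needs proof.

Let $x=Tx$, $p=J^A_\beta x$ and $z\in S$. Nonexpansiveness gives $\|p-z\|=\|x-z\|$, while accretivity gives $\|p-z\|\le\|(p+x)/2-z\|$. By strict convexity $p=x$, and therefore $x\in S$. □

Here the errors are measured against the displacement of a whole sweep, whereas in [23] each is measured against its own step. Remark 4.6 shows that this difference matters.

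Theorem 3.2 also applies to tolerances that do not decrease at all.

**Corollary 3.6.** *In Theorem 3.2, let $\alpha_n=(n+1)^{-\theta}$ and $\eta_n=\eta>0$.*

(i) *Let $\theta=1/2$ and $\eta\le1/256$. For some $N$ depending only on $\eta$,*

$$\|x_N-Tx_N\|\le2\|x_N-y_N\|\le\frac{8D}\eta\exp\Big(-\frac1{256\eta}\Big).$$

(ii) *Let $N\ge2$, $\theta=1-1/\log(N+1)$ and $\eta\le1/(64\log^3(N+1))$. Then*

$$\|x_N-Tx_N\|\le350D\,\frac{\log^3(N+1)}{N+1}.$$

(iii) *Suppose that $\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|$ for all $x$, where $\kappa\ge2$. There are $c_\theta>0$ and $N=O_\theta((\kappa\log\kappa)^{1/\theta})$ with the following property. If $\eta\le c_\theta/\log\kappa$ and the algorithm is repeatedly restarted with $x_N$ as its new anchor, then the anchors converge linearly to a fixed point.*

*Proof.* (i) Here $K=128$. Take the largest $N$ with $\eta L_N\le1/256$. Then

$$\alpha_N\le\sqrt2\,\alpha_{N+1}<\sqrt2\exp\big(1-1/(256\eta)\big),$$

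and Theorem 3.2(i) gives the bound.

(ii) Apply Theorem 3.2(i) with $K=32\log^2(N+1)$, $L_N=\log(N+1)$ and $\alpha_N=\exp(1)/(N+1)$.

(iii) Take the least $N$ with $8K\kappa\alpha_NL_N\le1$. It has the stated order, and $L_N=O_\theta(\log\kappa)$. Thus (3.7) holds for $n\le N$ if $c_\theta$ is small enough. Let $u_i$ be the successive anchors and $D_i=\operatorname{dist}(u_i,Fix(T))$. Theorem 3.2(i) gives $D_{i+1}\le D_i/2$ and $\|u_{i+1}-u_i\|\le3D_i$, which proves the assertion. □

The rate in (ii) is within a power of $\log N$ of the order $1/N$, which is optimal for Mann iterations even without errors [3].

## 4. Sharpness of the accuracy criterion

A *span method* started at $u$ proceeds as follows. At step $n$ it chooses

$$y_n\in\operatorname{span}\{u,x_0,\dots,x_{n-1}\}\qquad\text{and}\qquad\beta_n\in(0,1],$$

and it receives a point $x_n$ satisfying (1.1) with $\beta=\beta_n$. The choices may be adaptive or random, and the coefficients may have any sign. This class includes (1.2) with $\beta\le1$, as well as the usual relaxed, anchored, inertial and Anderson-type iterations. Any other upper bound on the indices reduces to $1$ by rescaling the operator. For a nonexpansive mapping, span methods are defined in the same way, with (3.2) in place of (1.1).

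We shall trap these methods in a subspace that is almost invariant but contains no good approximate solution. Let $U$ be the closed unit ball of $\ell_\infty$, and put

$$b_m=\frac13\log\frac{m+3}3,\qquad m\ge1.$$

**Lemma 4.1.** *For every $m\ge1$ there are a closed subspace $V_m\subset\ell_\infty$, a $3/2$-Lipschitz mapping $f_m:V_m\to V_m\cap U$, and a nonexpansive mapping $F_m:\ell_\infty\to U$ such that*

$$\|F_mv-f_mv\|\le\frac1{2m},\qquad\|v-f_mv\|\ge\frac{b_m}m,\qquad v\in V_m. \tag{4.1}$$

*Proof.* For $0<q<1$, consider the classical mapping $g_q:c_0\to c_0$ given by

$$g_q(\xi)=\big(1,\ \min\{1,|\xi_1|/q\},\ \min\{1,|\xi_2|/q\},\ \dots\big).$$

It satisfies

$$\|g_q\xi-g_q\xi'\|_\infty\le\min\{1,\|\xi-\xi'\|_\infty/q\},\qquad\|\xi-g_q\xi\|_\infty\ge1-q. \tag{4.2}$$

For the second inequality, take the first index $i$ with $|\xi_i|<q$ and observe that $(g_q\xi)_i=1$.

Put $q_k=(k+2)/(k+3)$ for $0\le k<m$. Let $V$ be the space of $m$-tuples $v=(v^0,\dots,v^{m-1})$ of elements of $c_0$, with the norm

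$$\|v\|=\frac1m\sum_{n=0}^{m-1}\ \max_{0\le k<m}q_k^{\,n}\|v^k\|_\infty. \tag{4.3}$$

Define $f:V\to V$ by $(fv)^k=g_{q_k}(v^k)$. Then $\|fv\|\le1$, and $f$ is $3/2$-Lipschitz because $q_k\ge2/3$.

In the sum defining $\|fv-fv'\|$, the term with $n=0$ is at most $1$. By (4.2), each term with $n\ge1$ is at most the term with index $n-1$ in the sum defining $\|v-v'\|$. Consequently,

$$\|fv-fv'\|\le\|v-v'\|+\frac1m. \tag{4.4}$$

The displacements of the components, on the other hand, add up. Choose $k=n$ in the $n$th term of (4.3). Since $q_n^{\,n}\ge(1+\frac1{n+2})^{-(n+2)}\ge1/3$, we get

$$\|v-fv\|\ge\frac1m\sum_{n=0}^{m-1}q_n^{\,n}(1-q_n)\ge\frac1{3m}\sum_{n=0}^{m-1}\frac1{n+3}\ge\frac{b_m}m.$$

As a separable Banach space, $V$ is linearly isometric to a closed subspace $V_m$ of $\ell_\infty$. We identify the two and write $f_m=f$. For $x\in\ell_\infty$ and each coordinate $i$, define

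$$G_i(x)=\frac1{2m}+\inf_{v\in V_m}\big\{(f_mv)_i+\|x-v\|\big\}.$$

Each $G_i$ is finite and $1$-Lipschitz. If $x\in V_m$, then (4.4) shows that the infimum lies between $(f_mx)_i-1/m$ and $(f_mx)_i$. Hence $|G_i(x)-(f_mx)_i|\le1/(2m)$.

Let $(F_mx)_i$ be the point of $[-1,1]$ nearest to $G_i(x)$. Then $F_m$ is nonexpansive and takes values in $U$. For $x\in V_m$ we have $(f_mx)_i\in[-1,1]$, so this truncation preserves the last estimate. This proves (4.1). □

**Theorem 4.2.** *There is a $2$-Lipschitz $m$-accretive operator $A$ on $\ell_\infty$, having a zero in $U$, with the following property. Let $(\eta_n)\subset(0,1/2]$ be nonincreasing. For every span method started at $u=0$, errors satisfying* (1.1) *can be chosen so that, for every $n$,*

$$\|Ax\|\ge\frac16\exp\Big(-\frac3{2\eta_n}\Big)\qquad\text{for all }x\in\operatorname{span}\{x_0,\dots,x_n\}. \tag{4.5}$$

*Proof.* Identify $\ell_\infty$ with the space of bounded sequences $x=(x^m)_{m\ge1}$ of elements of $\ell_\infty$, with the supremum norm. Put

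$$Fx=(F_mx^m)_{m\ge1},\qquad A=I-F.$$

The mapping $F$ is nonexpansive and takes values in the unit ball. Thus $A$ is $m$-accretive and $2$-Lipschitz, and Lemma 2.2 provides a zero in that ball.

Let $m_n=\lfloor3\exp(3/(2\eta_n))\rfloor$. This sequence is nondecreasing, and

$$b_m\ge\frac1{2\eta_n}\ge1\qquad\text{for }m\ge m_n. \tag{4.6}$$

Consider the increasing sequence of subspaces

$$Y_n=\{x:\ x^m\in V_m\text{ for all }m\ge m_n\}.$$

We claim that every $y\in Y_n$ and $\beta\in(0,1]$ admit an answer $x\in Y_n$ with tolerance $\eta_n$. Define its components by

$$x^m=\frac{y^m+\beta F_mx^m}{1+\beta}\quad(m<m_n),\qquad x^m=\frac{y^m+\beta f_mx^m}{1+\beta}\quad(m\ge m_n).$$

These are fixed point equations for contractions with constant at most $3/4$, on $\ell_\infty$ and on $V_m$ respectively. Their solutions satisfy $\|x^m\|\le\max\{\|y\|,1\}$, so $x\in Y_n$.

Put $e=x+\beta Ax-y$, so that $x=J^A_\beta(y+e)$. For $m<m_n$ we have $e^m=0$. For $m\ge m_n$,

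$$e^m=\beta(f_mx^m-F_mx^m),\qquad y^m-x^m=\beta(x^m-f_mx^m).$$

By (4.1) and (4.6),

$$\|e^m\|\le\frac\beta{2m}\le\eta_n\frac{\beta b_m}m\le\eta_n\|y^m-x^m\|.$$

Taking the supremum over $m$ proves the claim.

Answer every step of the method in this way. By induction, $y_n\in Y_n$ and $\operatorname{span}\{x_0,\dots,x_n\}\subset Y_n$. For $x\in Y_n$ and $m=m_n$, relations (4.1) and (4.6) give

$$\|Ax\|\ge\|x^m-F_mx^m\|\ge\frac{b_m-1/2}m\ge\frac1{2m_n},$$

which implies (4.5). □

We say that a method *guarantees* a property if the property holds in every Banach space, for every $m$-accretive operator with a zero, every starting point, and all errors satisfying (1.1).

**Corollary 4.3.** *Let $(\eta_n)\subset(0,1/2]$ be nonincreasing.*

(i) *Some span method guarantees $\operatorname{dist}(0,Ax_n)\to0$ if and only if $\eta_n\to0$.*

(ii) *Some span method guarantees $\operatorname{dist}(0,Ax_n)=O(n^{-s})$ for some $s>0$ if and only if $\eta_n=O(1/\log n)$.*

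*Proof.* Both conditions are necessary by (4.5). In particular, a rate $O(n^{-s})$ forces $\limsup\eta_n\log n\le3/(2s)$.

For sufficiency, use (1.1)–(1.2) with $\beta=1$. Part (i) follows from Remark 3.4, Theorem 3.2(ii) and (3.3). For (ii), choose $\theta>0$ so small that

$$\theta\limsup_{n\to\infty}\eta_n\log n<\frac{(1-\theta)^2}{64},$$

and take $\alpha_n=(n+1)^{-\theta}$. Then (3.7) holds for large $n$, so the residual is $O(n^{-\theta}\log n)$. □

**Remark 4.4.** Lemma 4.1 also gives a lower bound for absolute errors. Evaluate $F_m$ by returning $f_m(y)$ at each $y\in V_m$. The error is at most $\delta=1/(2m)$, and a span method started at $0$ never leaves $V_m$. On that subspace,

$$\|v-F_mv\|\ge(2b_m-1)\delta\sim\tfrac23\,\delta\log(1/\delta)\qquad(m\to\infty).$$

Thus no span method improves the order $\delta\log(1/\delta)$ that follows from [11], however many evaluations it makes.

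**Remark 4.5.** The order $1/\log\kappa$ in Corollary 3.6(iii) is optimal for span methods. The contraction $T=(1-1/m)F_m$ satisfies the error bound with $\kappa=m$. At $y\in V_m$, return $x=(1-1/m)f_m(y)$. Then

$$\|x-Ty\|\le\frac1{2m},\qquad\|x-y\|\ge\frac{b_m-1}m.$$

For large $m$, this answer satisfies (3.2) with $\eta=1/(2b_m-2)=O(1/\log\kappa)$. A span method started at $0$ stays in $V_m$, where the residual is at least $(b_m-3/2)/m>0$.

**Remark 4.6.** For two operators whose errors are measured separately, as in [23], no exponentially small residual can be guaranteed, even in the Euclidean plane. Let $\eta=\sin\omega$ and $\tau=\tan\omega$, where $0<\omega<\pi/2$. Take the normal cones of the lines

$$C_1=\{(s,t):t=0\},\qquad C_2=\{(s,t):t=\tau(1-s)\},$$

which meet at $(1,0)$. At a point $y$ of the vertical axis, return $(0,0)$ for $C_1$ and $x=(0,\tau)$ for $C_2$. The first answer is exact. The second satisfies (1.1), because $y-x$ is at distance $\eta\|y-x\|$ from the normal space of $C_2$. A span method started at $0$ then stays on the vertical axis, where the distances to $C_1$ and $C_2$ add up to at least $\eta$.

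Finally, consider a constant tolerance $\eta\le1/256$ and an operator with a zero within distance $1$ of the starting point. By Corollary 3.6(i), (3.3) and Theorem 4.2, the smallest residual that span methods can guarantee lies between

$$\frac16\exp\Big(-\frac3{2\eta}\Big)\qquad\text{and}\qquad\frac8\eta\exp\Big(-\frac1{256\eta}\Big).$$

We have not determined the best constant in the exponent. The lower bound is a worst case over all Banach spaces, and makes no claim about a particular uniformly smooth space. It also does not cover methods that use the error vectors or leave the span, for example by operating on the coordinates of $\ell_\infty$.
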